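\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\po}{\textsc{PushOut}}
\newcommand{\gd}{\textsc{Greedy}}
\newcommand{\build}{\mathrm{Build}}

\begin{document}

\title{Bounded Delay Scheduling with Packet Dependencies and a Bounded Number of Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markovitch and Scalosub studied the online scheduling of frames of $k$ packets, where each packet has slack $d\ge k$, at most $b$ packets arrive per slot, and only complete frames count. Their tight bound for fixed $k$ and $b\ge 2d$ is $\Theta(b^{k-1})$. Their simulations were governed instead by the ratio $d/k$, and they asked for an explanation.

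We show that $d/k$ governs the worst case once the traffic consists of $M$ streams, each sending its frames one after another. If $d/k$, $b$ and $Mk/d$ tend to infinity and $M=o(kd)$, the optimal deterministic competitive ratio is
\[
4^{(1+o(1))\sqrt{Mk/d}}.
\]
In the same limit we find the exact exponent when $M/(kd)$ tends to a positive constant. For all $k,b\ge2$, $d\ge(1+\varepsilon)k$ and $M\ge d/k$, we determine the exponent up to a factor depending only on $\varepsilon$. One parameter-free FIFO algorithm attains all the upper bounds. The results also hold for a FIFO buffer of size $B=d+1$, where the known bounds were $\Omega(kM/B)$ and $O((kMB+M)^{k+1})$.
\end{abstract}

\section{Introduction}

A video frame crosses the network as a number of packets, and in a real-time application one late packet can spoil the frame. A scheduler at a congested link must therefore decide which partly delivered frames to abandon. Markovitch and Scalosub~\cite{MS} modeled this with frames of $k$ packets, a uniform slack $d$, and bursts of size at most $b$. They proved a deterministic lower bound of $\Omega(b^{k-1})$ for $b\ge 2d$, and showed that a greedy algorithm matches it for fixed $k$.

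Their simulations behave differently. There, 50 streams share the link, the frames of a stream do not overlap, and the goodput is essentially a function of $d/k$. The first open question in~\cite{MS} is to understand the influence of this ratio.

The two settings differ in how many frames can be in progress at once. The lower bound of~\cite{MS} uses $\Omega(db^k)$ such frames, whereas $M$ streams supply only $M$. We ask how far the guarantee can be improved when $M$ is taken into account. The relevant quantity turns out to be
\[
x=\frac{M}{d/k},
\]
the number of streams divided by the number of frames that fit within the slack. When $d\ge 2k$ and $x$ is bounded, the competitive ratio is bounded, however large $k$ and $b$ are. As $x$ grows from $1$ to $k^2$, the ratio grows exponentially in $\sqrt x$.

\subsection{System Model}

We use the $d$-uniform model of~\cite{MS}. Time is slotted. A frame consists of $k$ unit packets with indices $1,\dots,k$, which arrive in this order, possibly several in one slot. A packet arriving in slot $t$ can be delivered in any of the slots $t,\dots,t+d$. In each slot at most $b$ packets arrive, after which at most one is delivered. An input is a finite set of frames, all of whose packets eventually arrive. A frame is \emph{completed} when all its packets have been delivered, and the \emph{goodput} is the number of completed frames.

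In addition, the frames are partitioned into at most $M$ \emph{streams}. The frames of a stream are ordered, and the last packet of each arrives no later than the first packet of the next.

Let $\rho=\rho(M,k,d,b)$ be the infimum of all $c$ such that some deterministic online algorithm obtains a $1/c$ fraction of the optimal goodput on every input. Throughout we assume
\[
2\le k\le d,\qquad b\ge2,\qquad x=Mk/d\ge1 .
\]
We allow $b=\infty$, meaning that bursts are unrestricted.

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:main}) is that
\[
\rho=4^{(1+o(1))\sqrt x}
\]
when $x$, $b$ and $d/k$ tend to infinity and $x=o(k^2)$. If $k,b\ge x$ and $d/k\ge\max\{2,\sqrt x\}$, our upper and lower bounds differ by a factor of only $O(x^{3/4})$.

The base $4$ comes from the following condition. Call a pair $(\lambda,\nu)$ of positive reals \emph{admissible} if
\begin{equation}\label{eq:adm}
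e^{-\lambda s}+e^{-\nu/s}\le1\quad\text{for all integers }s\ge1,
\end{equation}
or equivalently $(e^{\lambda s}-1)(e^{\nu/s}-1)\ge1$ for all such $s$. For $\eta>0$ let
\begin{equation}\label{eq:Lambda}
\Lambda(\eta)=\min\{\lambda+\eta\nu : (\lambda,\nu)\text{ is admissible}\}.
\end{equation}
We prove that $(\ln\rho)/k\to\Lambda(\eta)$ when $k$, $b$ and $d/k$ tend to infinity and $M/(kd)\to\eta$. The constraint with index $s$ corresponds to an adversary that releases $s$ packets of a frame at a time.

Without taking limits, we show for $d\ge(1+\varepsilon)k$ that
\[
\ln(2\rho)=\Theta\Bigl(k\ln\bigl(1+\min\{b,\sqrt{M/(kd)}\}\bigr)\Bigr),
\]
with constants depending only on $\varepsilon$ (Theorem~\ref{thm:all}).

The lower bounds hold for all $d\ge k$. The upper bounds are attained by one algorithm, \po, which does not need to know $M$ or $b$. Its analysis rests on an isoperimetric inequality for the profile of partly delivered frames.

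Two examples complete the picture. For $d=k$ and large bursts, $\rho$ is not bounded by any function of $x$. Neither is the ratio of the algorithm \gd\ of~\cite{MS} with its minimum-slack tie-breaking rule, even when $d/k$ is large.

\subsection{Previous Work}

Packet dependencies in a bounded FIFO buffer were introduced by Kesselman, Patt-Shamir and Scalosub~\cite{KPS}. Kawahara, Kobayashi and Miyazaki~\cite{KKM} obtained a ratio of $\Theta(k)$ for buffers of size at least $2k$ when frames never overtake one another. We impose no such order across streams.

The closest work besides~\cite{MS} is that of Scalosub, Marbach and Liebeherr~\cite{SML}, who introduced the $M$-stream model for a FIFO buffer of size $B$. Their deterministic bounds, as stated in~\cite[Sec.~1.3]{KKM}, are $\Omega(kM/B)$ and $O((kMB+M)^{k+1})$. We know of no published improvement. Our results apply to that model (Section~\ref{sec:offline}). In the range of our main result, they replace both bounds by $4^{(1+o(1))\sqrt{kM/B}}$.

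Emek et al.~\cite{Emek} treated the bufferless case as online set packing, and Fraigniaud et al.~\cite{Fra} extended it to packing integer programs. Neither restricts the number of frames in progress.

We borrow three ideas. Making the algorithm's surviving frames compete with each other is the method of the deterministic lower bounds in~\cite{MS,Emek}. Recursions with bounded storage that produce binomial coefficients are familiar from dynamic data structures~\cite{BS} and checkpointing~\cite{Gri}. Favoring frames that are closer to completion is the guideline of~\cite{MS,SML}. \po\ is a plain instance of this guideline, and what is new is its analysis.

\section{The Offline Settings}\label{sec:offline}

We need one bound on offline solutions.

\begin{lemma}\label{lem:opt}
Let $I$ be an interval of $T$ slots. Any schedule completes at most $2M+(T+d)/k$ frames that have a packet arriving in $I$.
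\end{lemma}
\begin{IEEEproof}
In each stream, at most one such frame has a packet arriving before $I$, and at most one has a packet arriving after $I$. The others arrive entirely within $I$, so all their packets are delivered within the same $T+d$ slots.
\end{IEEEproof}

A FIFO queue that holds at most $d+1$ packets just before each delivery meets the deadline of every packet it delivers (compare~\cite[Lemma~1]{MS}). Hence every schedule for a FIFO buffer of size $B=d+1$, online or offline, is valid in our model. Both \po\ and the offline schedule of Lemma~\ref{lem:build} use such a buffer. All bounds of Section~\ref{sec:online} therefore hold for the FIFO problem as well.

\section{The Online Settings}\label{sec:online}

\subsection{Lower Bounds}

Suppose that many frames release $s$ packets each in a short time. Only about $d/s$ of them can survive. A frame can take part in $k/s$ such collisions, and $M$ streams can store about $Ms/d$ groups of survivors. We show that the adversary can force a ratio of roughly
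\[
\binom{k/s+Ms/d}{k/s}.
\]
The choice $s\approx k/\sqrt x$ makes this $\binom{2\sqrt x}{\sqrt x}$.

Fix a deterministic online algorithm. At a time when the deadlines of all released packets of a frame have passed, call the frame \emph{intact} if the algorithm has delivered them all. To \emph{flush} a set of frames is to release their remaining packets, one per slot, with no other arrivals. This frees their streams.

A \emph{$(q,g,s)$-filter} is an adversary strategy that is given at most $qg$ intact frames and leaves at most $g$ of them intact. It releases the next $s$ packets of each given frame and nothing else, respects the burst bound, and ends with $d$ slots without arrivals.

\begin{lemma}\label{lem:filter}
Let $q,g,s,\sigma$ be positive integers.
\begin{enumerate}
\item[(a)] If $q<b$ and $gs(1-q/b)\ge d+1$, then a $(q,g,s)$-filter exists.
\item[(b)] For every $b\ge2$, a $(2,3\ceil{(d+1)/\sigma},2\sigma)$-filter exists.
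\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Release the packets at $b$ per slot and wait $d$ slots. At most $qgs/b+1+d\le gs$ slots are available for them, so at most $g$ frames stay intact.

(b) Let $\gamma=\ceil{(d+1)/\sigma}$. Release $\sigma$ packets of each of the at most $6\gamma$ frames, two per slot, and wait $d$ slots. At most $3\gamma\sigma+d\le4\gamma\sigma$ packets are delivered, so at most $4\gamma$ frames stay intact. Repeat this with those frames only. Now at most $2\gamma\sigma+d\le3\gamma\sigma$ packets are delivered, so at most $3\gamma$ frames stay intact. Finally, release $\sigma$ more packets of each frame lost in the first round, one per slot, and wait $d$ slots.
\end{IEEEproof}

The next lemma combines filters while reusing streams. We refer to $j$ as a \emph{stage} and to $s_j$ as its \emph{step}.

\begin{lemma}\label{lem:build}
Let $q\ge2$, and suppose that a $(q,g_j,s_j)$-filter exists for $j=1,\dots,L$, where $g_1\le\dots\le g_L$, $\sum_js_j\le k$ and $2g_1\le M$. Let $N$ be the number of vectors $i\in\{0,\dots,q-1\}^{L-1}$ with
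\begin{equation}\label{eq:budget}
\sum_{j<L}i_jg_j\le M-2g_1 .
\end{equation}
Then $\rho\ge Nh/g_L$, where $h=\min\{g_1,\floor{(d+1)/s_1}\}$.
\end{lemma}
\begin{IEEEproof}
For $m\ge2g_1$ we define a procedure $\build(j,m)$ that uses at most $m$ free streams. It returns at most $g_j$ intact frames, each of which has released $s_1+\dots+s_j$ packets. Every other frame it creates is fully released and is lost by the algorithm.

$\build(1,m)$ creates $2g_1$ frames on distinct streams and applies the first filter to them.

$\build(j+1,m)$ calls $\build(j,m-ig_j)$ for $i=0,1,\dots,q-1$ in turn, as long as $m-ig_j\ge2g_1$. Enough streams are free for call $i$, because the frames returned by the earlier calls occupy at most $ig_j$ streams. It then applies filter $j+1$ to the at most $qg_j\le qg_{j+1}$ returned frames.

In both cases the procedure ends by flushing the frames that are no longer intact and returning the rest.

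The adversary runs $\build(L,M)$ and flushes the frames it returns. The algorithm completes at most $g_L$ frames. The calls of the form $\build(1,\cdot)$ correspond bijectively to the vectors satisfying~\eqref{eq:budget}, so there are $N$ of them.

Each of these calls flushes at least $g_1$ frames. The offline schedule selects $h$ of these from each call, and serves only selected frames, in FIFO order. During one application of the first filter they release $hs_1\le d+1$ packets in total, so these packets meet their deadlines and leave before the filter ends. Their other packets arrive one per slot and are delivered at once. The offline goodput is thus at least $Nh$.
\end{IEEEproof}

The construction can be repeated indefinitely, so an additive constant in the definition of the ratio would not affect the bound.

\begin{theorem}\label{thm:lower}
The following hold for $d\ge k$.
\begin{enumerate}
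\item[(a)] If $x,b\to\infty$ and $x=o(k^2)$, then $\rho\ge4^{(1-o(1))\sqrt x}$.
\item[(b)] If $k,b\ge x$, then $\rho=\Omega(x^{-1/4}\,4^{\sqrt x})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In both cases we may assume $x\le k^2$. Let $r\ge1$ be an integer with $q=r+1\le b/2$. Put
\[
\delta=\max\{\sqrt x/k,\;q/b\},\qquad n=\floor{(1-\delta)\sqrt x}-5 .
\]
We claim that if $n\ge0$, then
\begin{equation}\label{eq:binom}
\rho\ge\frac16\binom{2r}{r}^{\floor{n/r}} .
\end{equation}
Use $L=\floor{k/s}$ identical stages from Lemma~\ref{lem:filter}(a), with
\[
s=\ceil{k/\sqrt x},\qquad g=\Bigl\lceil\frac{d+1}{s(1-q/b)}\Bigr\rceil .
\]
Since $k/s\ge\sqrt x/(1+\sqrt x/k)\ge(1-\delta)\sqrt x$, we have $L-1\ge n$. Also $1+s\le3k/\sqrt x\le3d/\sqrt x$ and $Ms/d\ge\sqrt x$. Therefore
\begin{align*}
\frac Mg&\ge\frac{Ms(1-q/b)}{d+1+s}\ge\frac{(1-\delta)\sqrt x}{1+3/\sqrt x}\\
&\ge(1-\delta)\sqrt x-3\ge n+2 .
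\end{align*}
Choose $\floor{n/r}$ disjoint blocks of $r$ coordinates. In each block take any nonnegative integers of sum at most $r$, and set all other coordinates to zero. There are $\binom{2r}{r}$ choices per block, and every resulting vector satisfies~\eqref{eq:budget}. Finally, $s\le k\le d$ gives $h\ge(d+1)/(2s)$ and $g\le3(d+1)/s$. Lemma~\ref{lem:build} yields~\eqref{eq:binom}.

For (a), fix $r$. Then $\delta\to0$, and $\binom{2r}r\ge4^r/(2r+1)$ gives
\[
\liminf\frac{\ln\rho}{\sqrt x}\ge\ln4-\frac{\ln(2r+1)}r .
\]
Now let $r\to\infty$.

For (b), we may assume $x\ge100$. Take $r=\floor{\sqrt x}-6$. Then $\delta\le1/\sqrt x$, so $n\ge r$, and $\binom{2r}r=\Omega(4^r/\sqrt r)$ finishes the proof.
\end{IEEEproof}

When $x$ is of order $k^2$, the best step is bounded and its integrality matters. We then let the adversary mix different steps.

\begin{theorem}\label{thm:lower-eta}
If $k,b\to\infty$ and $M/(kd)\to\eta\in(0,\infty)$, then $\liminf(\ln\rho)/k\ge\Lambda(\eta)$.
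\end{theorem}
\begin{IEEEproof}
The admissible pairs form a nonempty closed subset of the plane (see Corollary~\ref{cor:upper} for examples), so the minimum in~\eqref{eq:Lambda} is attained at some $(\lambda,\nu)$. In a neighborhood of this point all but finitely many constraints~\eqref{eq:adm} are strict, since $e^{-\lambda s}$ decays exponentially and $1-e^{-\nu/s}$ decays like $1/s$. Increasing both coordinates strictly decreases the left side of each constraint, so the Karush--Kuhn--Tucker conditions hold. They give a finite set $S$ of tight constraints and numbers $c_s>0$, $s\in S$, such that $\alpha_s=c_se^{-\lambda s}$ and $\beta_s=c_se^{-\nu/s}$ satisfy
\[
\sum_{s\in S}s\alpha_s=1,\qquad\sum_{s\in S}\beta_s/s=\eta .
\]
Tightness means that $\alpha_s+\beta_s=c_s$.

For a large integer $r$ put $\ell_s=\floor{r\alpha_s}$, $m_s=\floor{r\beta_s}$ and $Q_r=\prod_{s\in S}\binom{\ell_s+m_s}{\ell_s}$. By Stirling's formula,
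\begin{align}
\lim_{r\to\infty}\frac{\ln Q_r}r
&=\sum_{s\in S}\Bigl(\alpha_s\ln\frac{c_s}{\alpha_s}+\beta_s\ln\frac{c_s}{\beta_s}\Bigr)\notag\\
&=\sum_{s\in S}\bigl(\lambda s\alpha_s+\nu\beta_s/s\bigr)=\Lambda(\eta).\label{eq:Q}
\end{align}

Fix $r$, and let $q=2+\max_sm_s$ and $n=\floor{(1-1/r)k/r}$. A stage of step $s$ uses Lemma~\ref{lem:filter}(a) with
\[
g(s)=\Bigl\lceil\frac{d+1}{s(1-q/b)}\Bigr\rceil=(1+o(1))\frac ds .
\]
For each $s\in S$, in decreasing order, take $n$ blocks of $\ell_s$ stages of step $s$. Add a last stage of step $1$. The values $g_j$ are nondecreasing, and the steps sum to at most $nr+1\le k$ for large $k$.

There are $Q_r^n$ vectors whose entries sum to at most $m_s$ in every block of step $s$. For each of them the left side of~\eqref{eq:budget} is at most
\[
n\sum_{s\in S}m_sg(s)\le(1+o(1))nr\eta d\le\Bigl(1-\frac1r+o(1)\Bigr)M .
\]
As $g_1=O(d)=o(M)$, they all satisfy~\eqref{eq:budget} for large $k$. Moreover $h/g_L$ is bounded away from zero. Lemma~\ref{lem:build} gives
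\[
\liminf\frac{\ln\rho}k\ge\Bigl(1-\frac1r\Bigr)\frac{\ln Q_r}r,
\]
and~\eqref{eq:Q} completes the proof.
\end{IEEEproof}

For the remaining parameter ranges, write
\[
\theta=\frac{\sqrt x}k=\sqrt{\frac M{kd}},\qquad E=k\ln(1+\min\{b,\theta\}).
\]

\begin{theorem}\label{thm:lower-all}
For all $d\ge k$, we have $\ln(2\rho)=\Omega(E)$, with an absolute constant.
\end{theorem}
\begin{IEEEproof}
Let $t=\min\{b,\theta\}$, and suppose first that $t\ge8$. Use $k$ stages from Lemma~\ref{lem:filter}(a) with $s=1$, $g=2(d+1)\le3d$ and $q=\floor{t/2}$. Then
\[
M/g\ge\theta^2k/3\ge qk\ge(q-1)(k-1)+2,
\]
so all $q^{k-1}$ vectors satisfy~\eqref{eq:budget}. Since $h=g/2$, we get $2\rho\ge q^{k-1}$, as required.

Now let $t<8$ and $w=\min\{k,\sqrt x\}$. Then $E\le\min\{k\ln9,k\theta\}\le3w$. If $w<18$, the claim follows from $\rho\ge1$. Otherwise use $L=\floor{k/(2\sigma)}$ stages from Lemma~\ref{lem:filter}(b), with $\sigma=\ceil{k/w}\le2k/w$. We have $L\ge\floor{w/4}$ and $g\le6(d+1)/\sigma\le9d/\sigma$. Hence $M/g\ge x/(9w)\ge w/9$, and so $N\ge2^{\floor{w/9}-2}$. Also $h\ge(d+1)/(4\sigma)\ge g/24$. Thus
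\[
\rho\ge\max\{1,\;2^{\floor{w/9}-2}/24\},
\]
which gives $\ln(2\rho)=\Omega(w)$.
\end{IEEEproof}

\subsection{The Push-Out Algorithm}

The \emph{level} of a frame is the number of its packets delivered so far. Algorithm~\ref{alg:po} keeps a FIFO queue. To \emph{evict} a frame is to remove its packets from the queue and to discard its later packets on arrival. Packets of one stream that arrive together are enqueued in the order of the stream.

\begin{algorithm}
\caption{\po: in each slot}\label{alg:po}
\begin{algorithmic}[1]
\State enqueue the arriving packets of non-evicted frames
\While{the queue holds more than $d+1$ packets}
\State evict a lowest-level frame among those in the queue
\EndWhile
\State deliver the packet at the head of the queue, if any
\end{algorithmic}
\end{algorithm}

No packet expires in the queue, so every frame is eventually completed or evicted. Put
\[
C=d-k+2,\qquad y=M/C,
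\]
and note that $2\le C\le d$. An eviction removes at most $k$ packets, so it leaves at least $C$ packets in the queue. All of them belong to frames whose level is at least that of the evicted frame.

We first record a bound in terms of $b$. It is a potential-function form of the charging argument in~\cite{MS}.

\begin{lemma}\label{lem:burst}
For finite $b$, \po\ is $b^k$-competitive.
\end{lemma}
\begin{IEEEproof}
Give weight $b^p$ to each non-evicted frame of level $p$, including completed frames and frames yet to arrive. A slot begins with at most $d$ queued packets, so it has at most $b-1$ evictions. If the highest evicted level is $p$, they remove weight at most $(b-1)b^p$, and the delivery adds at least that much. So the total weight never decreases. It starts at the number of frames and ends at $b^k$ times the goodput.
\end{IEEEproof}

The rest of the analysis does not use $b$. Call a frame \emph{active} if its level is positive and it is neither completed nor evicted. When the first packet of a frame is delivered, the FIFO order ensures that all earlier frames of its stream are completed or evicted. Hence at most $M$ frames are active at any time.

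For the analysis, whenever a frame of positive level is evicted, we \emph{mark} all packets that remain in the queue. The marked packets always form a prefix of the queue and belong to active frames. A \emph{phase} begins with the first slot $t$ that contains an eviction and is not in an earlier phase. It ends with the first slot $t'\ge t+C-1$ after which the queue has no marked packet. Every eviction lies in a phase.

\begin{lemma}\label{lem:phase}
A phase has at most $C+Mk$ slots. If $p$ is the highest level at which a frame is evicted in the phase, then at least $C$ packets of index greater than $p$ are delivered in the phase.
\end{lemma}
\begin{IEEEproof}
Every slot of the phase after the first $C$ begins with a marked packet in the queue. There is still one after the evictions of that slot, because evicting a marked packet marks the at least $C$ packets that remain. So the slot delivers a marked packet. Thus no frame becomes active in these slots, and they serve at most $M$ frames. There are therefore at most $Mk$ of them.

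Each of the first $C$ slots delivers a packet, since every eviction leaves at least $C$ packets and otherwise the queue shrinks by at most one per slot. This proves the second claim for $p=0$.

For $p>0$, consider the last eviction at level $p$ in the phase. It leaves at least $C$ marked packets, all of frames with level at least $p$. By the choice of this eviction, none of these frames is evicted later in the phase. Hence these packets are delivered before the phase ends, and their indices exceed $p$.
\end{IEEEproof}

Fix an admissible pair $(\lambda,\nu)$. Put $\mu=\nu/C$ and $a_j=e^{\lambda j}-e^{\lambda(j-1)}$. For a vector $n_1\ge\dots\ge n_k\ge0$ define
\[
\Phi(n)=\sum_{j=1}^ka_j\bigl(1-e^{-\mu n_j}\bigr).
\]
We will take $n_j$ to be the number of active frames of level at least $j$. The contribution of a frame then grows exponentially with its level, and decays exponentially with the number of frames ahead of it. The decay bounds the cost of losing \emph{all} frames up to a given level.

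The deliveries that must pay for this loss fill a region between two monotone staircases. The next lemma says that among such regions of a given area, a rectangle has the least weight.

\begin{lemma}\label{lem:iso}
Let $0\le l_1\le\dots\le l_r$ and $u_1\le\dots\le u_r$ be reals with $l_j\le u_j$ and $\sum_j(u_j-l_j)=A>0$. Then
\[
\sum_{j=1}^ra_j(e^{u_j}-e^{l_j})\ge\min_{s\in\{1,\dots,r\}}(e^{\lambda s}-1)(e^{A/s}-1).
\]
\end{lemma}
\begin{IEEEproof}
Let $W$ denote the left side. We use induction on $r$. For $r=1$ we have $W=a_1e^{l_1}(e^A-1)$, and the claim holds.

Let $r\ge2$. By compactness, we may assume that the configuration minimizes $W$ among those with the same $r$ and $A$ whose coordinates are at most the original $u_r$. If $l_j=u_j$ for some $j$, delete this pair and renumber. This does not increase $W$, because the $a_j$ are increasing, and the induction hypothesis applies. So assume $l_j<u_j$ for all $j$. Minimality has three consequences.

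First, $l_1=0$. Otherwise we could subtract $l_1$ from all coordinates.

Second, all $u_j$ have a common value $u$. If $u_j<u_{j+1}$, we could raise $u_j$ and lower $u_{j+1}$ by the same small amount. This changes $W$ at rate $a_je^{u_j}-a_{j+1}e^{u_{j+1}}<0$.

Third, $l_j=0$ for all $j<r$. Otherwise let $i<r$ be the first index with $l_i>0$. We could lower $l_i$ and raise $l_r$ by the same small amount. This changes $W$ at rate $a_ie^{l_i}-a_re^{l_r}<0$.

It follows that $l_r=ru-A$, that $A/r\le u\le A/(r-1)$, and that
\[
W=(e^{\lambda r}-1)e^u-a_re^{ru-A}-(e^{\lambda(r-1)}-1).
\]
This is a concave function of $e^u$, so it is at least the smaller of its values at $u=A/r$ and $u=A/(r-1)$. These values are $(e^{\lambda s}-1)(e^{A/s}-1)$ for $s=r$ and $s=r-1$.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
Let $n,n'$ be nonincreasing nonnegative vectors, and let $0\le p<k$. Suppose that $n'_j\ge n_j$ for all $j>p$, and that $\sum_{j>p}(n'_j-n_j)\ge C$. Then $\Phi(n')-\Phi(n)\ge e^{-\mu n'_1}$.
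\end{lemma}
\begin{IEEEproof}
We have $\Phi(n')-\Phi(n)=\sum_ja_j(e^{-\mu n_j}-e^{-\mu n'_j})$. Let $m=n'_{p+1}$. Since $n'_j\ge m$ for $j\le p$, the terms with $j\le p$ sum to at least $-(e^{\lambda p}-1)e^{-\mu m}$.

For $1\le i\le k-p$ put $l_i=\mu(m-n'_{p+i})$ and $u_i=\mu(m-n_{p+i})$. These satisfy the conditions of Lemma~\ref{lem:iso} with $A\ge\mu C=\nu$. By that lemma and admissibility, the terms with $j>p$ sum to
\[
e^{\lambda p-\mu m}\sum_ia_i(e^{u_i}-e^{l_i})\ge e^{\lambda p-\mu m}.
\]
The total is at least $e^{-\mu m}\ge e^{-\mu n'_1}$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For every admissible $(\lambda,\nu)$ and every $b$, the competitive ratio of \po\ is at most $1+6\nu y\,e^{\lambda k+\nu y}$.
\end{theorem}
\begin{IEEEproof}
Between slots, let $n_j$ count the active frames of level at least $j$. Then $\Phi$ is zero at the start and at the end of the execution. Partition time into phases and single slots outside phases. Consider one part, with initial vector $n$, final vector $n''$, and $c$ completions. Put $n'_j=n''_j+c$ for all $j$, so that $n'$ also counts the frames completed in this part. Then
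\begin{equation}\label{eq:remove}
\Phi(n')-\Phi(n'')\le\mu c\,(e^{\lambda k}-1).
\end{equation}

In a slot outside the phases there is no eviction. Thus $n'\ge n$ coordinatewise, and $\Phi(n'')-\Phi(n)\ge-\mu ce^{\lambda k}$.

In a phase, let $p$ be as in Lemma~\ref{lem:phase}. No frame of level above $p$ is evicted. So for $j>p$, the difference $n'_j-n_j$ is the number of packets of index $j$ delivered in the phase. Lemmas~\ref{lem:phase} and~\ref{lem:gain} give
\[
\Phi(n')-\Phi(n)\ge e^{-\mu(M+c)}\ge e^{-\mu M}-\mu c .
\]
With~\eqref{eq:remove}, this yields $\Phi(n'')-\Phi(n)\ge e^{-\mu M}-\mu ce^{\lambda k}$.

Let $P$ be the number of phases and $G$ the goodput of \po. Summing over all parts, we obtain
\[
P\le\mu\,e^{\lambda k+\mu M}G .
\]

A frame evicted in a phase has a packet that arrived during the phase or in the $d$ slots before it. By Lemmas~\ref{lem:opt} and~\ref{lem:phase}, an optimal schedule completes at most
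\[
2M+\frac{C+Mk+2d}k\le3M+\frac{3d}k\le6M
\]
such frames, where we used $x\ge1$. The optimal goodput is therefore at most $G+6MP$. Since $\mu M=\nu y$, the theorem follows.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
The competitive ratio of \po\ is at most $1+5\sqrt{ky}\;4^{\sqrt{ky}}$. If $y\ge k$, it is also at most $1+6k\,(e(1+y/k))^k$.
\end{corollary}
\begin{IEEEproof}
The Cauchy--Schwarz inequality, applied to the power series, gives $(e^v-1)(e^w-1)\ge(e^{\sqrt{vw}}-1)^2$ for $v,w>0$. Hence every pair with $\lambda\nu=(\ln2)^2$ is admissible. The choice $\lambda k=\nu y=\sqrt{ky}\,\ln2$ gives the first bound.

For the second, take $e^\lambda=1+y/k$ and $e^\nu=1+k/y$. Then $\lambda\ge\nu$, so
\[
\frac{e^{\lambda s}-1}{e^\lambda-1}=\sum_{i=0}^{s-1}e^{\lambda i}\ge\sum_{i=0}^{s-1}e^{\nu i/s}=\frac{e^\nu-1}{e^{\nu/s}-1}.
\]
As $(e^\lambda-1)(e^\nu-1)=1$, the pair is admissible. Now use $\nu y\le k$.
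\end{IEEEproof}

\subsection{Tight Bounds}

\begin{theorem}\label{thm:main}
The following hold for $\rho$, and also for the competitive ratio of \po.
\begin{enumerate}
\item[(a)] If $x,b,d/k\to\infty$ and $x=o(k^2)$, then
\[
\rho=4^{(1+o(1))\sqrt x}.
\]
\item[(b)] If $k,b\ge x$ and $d/k\ge\max\{2,\sqrt x\}$, then
\[
\Omega\bigl(x^{-1/4}4^{\sqrt x}\bigr)\le\rho\le O\bigl(x^{1/2}4^{\sqrt x}\bigr).
\]
\item[(c)] If $k,b,d/k\to\infty$ and $M/(kd)\to\eta\in(0,\infty)$, then
\[
\rho=e^{(\Lambda(\eta)+o(1))k}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:lower-eta}. For the upper bounds, note that $x\le ky\le x/(1-k/d)$.

In (a) this gives $ky=(1+o(1))x$. In (b) it gives $\sqrt{ky}\le\sqrt x\,(1+k/d)\le\sqrt x+1$, because $(1-t)^{-1/2}\le1+t$ for $0\le t\le1/2$. In both cases we apply Corollary~\ref{cor:upper}. In (c) we have $y/k\to\eta$, and we apply Theorem~\ref{thm:upper} to a minimizer of~\eqref{eq:Lambda}.
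\end{IEEEproof}

\begin{theorem}\label{thm:all}
Fix $\varepsilon>0$. For all $k,b\ge2$, $d\ge(1+\varepsilon)k$ and $M\ge d/k$,
\[
\ln(2\rho)=\Theta\Bigl(k\ln\bigl(1+\min\{b,\sqrt{M/(kd)}\}\bigr)\Bigr).
\]
The constants depend only on $\varepsilon$, and \po\ attains the upper bound.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower-all}. If $b\le\theta$, the upper bound is Lemma~\ref{lem:burst}.

Otherwise $E=k\ln(1+\theta)$. With $\kappa=1+1/\varepsilon$ we have $d/\kappa\le C\le d$, so $\theta^2\le y/k\le\kappa\theta^2$. If $y\le k$, then $\theta\le1$, and the first bound of Corollary~\ref{cor:upper} gives $\ln(2\rho)=O(\sqrt\kappa\,k\theta)=O(\sqrt\kappa\,E)$. If $y>k$, the second bound gives $\ln(2\rho)=O(k\ln(1+y/k))$. This is $O(\kappa E)$, because $1+\kappa\theta^2\le(1+\theta)^{2\kappa}$.
\end{IEEEproof}

\section{Further Algorithmic Considerations}

\subsection{Slack Equal to the Frame Size}

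Theorem~\ref{thm:all} does not extend to $\varepsilon=0$, even when $x=2$.

\begin{theorem}
If $d=k$, $M=2$ and $b\ge k+2$, then $\rho\ge\frac12\floor{\log_2(k+2)}$.
\end{theorem}
\begin{IEEEproof}
Let $n=\floor{\log_2(k+2)}$ and $r_i=2^i-2$. Create a frame, called the incumbent, and release its packets one per slot until $r_n$ remain.

For $i=n,\dots,2$, create a frame on the other stream. In a single slot, release $k-r_{i-1}$ of its packets and $r_i-r_{i-1}=r_{i-1}+2$ packets of the incumbent. Then wait $d$ slots. These are $d+2$ packets, so one of the two frames is not intact. Flush that frame. The other has $r_{i-1}$ packets left and becomes the incumbent.

The algorithm can complete only the last incumbent. The collisions form a tree on the $n$ frames, so there are at least $n/2$ frames no two of which collide. An offline schedule completes all of these.
\end{IEEEproof}

\subsection{Scheduling}

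Algorithm \gd\ of~\cite{MS} always serves a highest-level frame that has a pending packet and can still be completed. A tie-breaking rule proposed there prefers the least residual slack. \po\ uses levels only for evictions and serves in FIFO order. This difference matters.

\begin{theorem}
Let $k=2s$, $d+1=ms$, $M=3m$ and $b\ge d+1$, for integers $s\ge2$ and $m\ge3$. Then $x<8$ and \po\ is $O(1)$-competitive, while \gd\ with minimum-slack tie-breaking has competitive ratio at least $k/8$.
\end{theorem}
\begin{IEEEproof}
We have $x=6ms/(ms-1)<8$ and $ky\le6m/(m-2)\le18$, so Corollary~\ref{cor:upper} gives the claim for \po.

For \gd, first let $m$ frames, the \emph{spoilers}, release $s$ packets each, one packet per slot. All these are delivered. Call the next slot $0$. In it, $m$ new frames release $s$ packets each. Let $v_0$ be the one that \gd\ serves last. For $1\le i<ms$, a new frame $v_i$ releases $s$ packets in slot $is$. For each $0\le i<ms$, one more spoiler packet arrives in slot $is+d$, and the other $s$ packets of $v_i$ arrive in slot $(i+m)s$. All remaining frames are flushed at the end. Since $v_i$ and $v_{i+m}$ can share a stream, $3m$ streams suffice.

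By induction, \gd\ starts serving $v_i$ in slot $(i+m-1)s$, when it is the oldest waiting frame and has exactly $s$ slots left. In the last of these slots a spoiler packet of index greater than $s$ arrives and is preferred, so $v_i$ is lost. Thus \gd\ completes fewer than $2m$ frames.

The frames $v_i$ with $\floor{i/m}$ even release at most $s$ packets in each slot divisible by $s$, and none in other slots. They can all be completed, and there are at least $ms/2$ of them. The ratio is at least $s/4=k/8$.
\end{IEEEproof}

\section{Conclusions and Future Work}

For $d\ge(1+\varepsilon)k$ and $d/k\le M\le kd$, the logarithm of twice the optimal deterministic ratio is $\Theta(\sqrt{M/(d/k)})$, for every burst size $b\ge2$. In the limit of Theorem~\ref{thm:main}(a) the constant is $\ln4$. This gives a worst-case answer to the question of~\cite{MS} about the ratio $d/k$. It is not an analysis of the random periodic traffic in their simulations.

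Two questions remain open:
\begin{enumerate}
\item What is the exact constant in the exponent when $d/k$ or $b$ stays bounded?
\item When $d=k$, how does the logarithmic dependence on $k$ combine with the dependence on $M$?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{MS}
M.~Markovitch and G.~Scalosub, ``Bounded delay scheduling with packet dependencies,'' arXiv:1402.6973, 2014.

\bibitem{KPS}
A.~Kesselman, B.~Patt-Shamir, and G.~Scalosub, ``Competitive buffer management with packet dependencies,'' \emph{Theoretical Computer Science}, vol.~489--490, 2013.

\bibitem{KKM}
J.~Kawahara, K.~M. Kobayashi, and S.~Miyazaki, ``Better bounds for online $k$-frame throughput maximization in network switches,'' \emph{Theoretical Computer Science}, vol.~657, 2017. Section numbers refer to arXiv:1309.4919.

\bibitem{SML}
G.~Scalosub, P.~Marbach, and J.~Liebeherr, ``Buffer management for aggregated streaming data with packet dependencies,'' \emph{IEEE Transactions on Parallel and Distributed Systems}, vol.~24, no.~3, 2013.

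\bibitem{Emek}
Y.~Emek, M.~M. Halld\'orsson, Y.~Mansour, B.~Patt-Shamir, J.~Radhakrishnan, and D.~Rawitz, ``Online set packing,'' \emph{SIAM Journal on Computing}, vol.~41, no.~4, 2012.

\bibitem{Fra}
P.~Fraigniaud, M.~M. Halld\'orsson, B.~Patt-Shamir, D.~Rawitz, and A.~Ros\'en, ``Shrinking maxima, decreasing costs: New online packing and covering problems,'' \emph{Algorithmica}, vol.~74, 2016.

\bibitem{BS}
J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{Journal of Algorithms}, vol.~1, no.~4, 1980.

\bibitem{Gri}
A.~Griewank, ``Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation,'' \emph{Optimization Methods and Software}, vol.~1, no.~1, 1992.

\end{thebibliography}

\end{document}
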